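# The Size of Regions with Almost Sure Coverage in Bayesian Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $Y_i=\beta(i/n)+\varepsilon_i$ with normal errors is studied under a Gaussian prior given by a stochastic differential equation of order $m\ge2$. Cox (1993) showed that for almost every $\beta$ the frequentist coverage of the $L_2$ posterior ball has lower limit zero. The same is proved here for all regions, of any center and shape, whose squared half-diameter is at most $\mu_n+M\tau_n(\log\log n)^{1/(8m)}$ with prior predictive probability tending to one. Here $\mu_n$ and $\tau_n$ are the posterior mean and standard deviation of the squared error, and $M$ is any constant. This order cannot be increased, and the exact asymptotic relation between almost sure coverage and size is found. As a consequence, the lower limit remains zero when the smoothing parameter is chosen by generalized cross validation, which answers a question of Cox.

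## 1. Introduction

We consider observations

$$Y_{ni}=\beta(i/n)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

with independent $N(0,\sigma^2)$ errors, and the prior of Cox (1993). Let $L=\sum_{i=0}^m a_iD^i$ have constant coefficients, with $m\ge2$ and $a_m\ne0$. Let $\mathbf Bf$ be a vector of $m$ linear forms in the values of $f,\dots,D^{m-1}f$ at $0$ and $1$, such that $Lf=0$, $\mathbf Bf=0$ has only the trivial solution. The prior $\Pi$ makes $L\beta$ a standard white noise and $\mathbf B\beta$ an independent $N(0,\Sigma)$ vector, with $\Sigma$ positive definite. We write $P$ for the joint law of $\beta$ and the data, so that $P[\,\cdot\mid\beta]$ is the sampling distribution.

Let $\hat\beta_n$ be the posterior mean and $C_n$ the $L_2$ ball about $\hat\beta_n$ of posterior probability $1-\alpha$. The main result of Cox (1993) is

$$\liminf_{n\to\infty}P[\beta\in C_n\mid\beta]=0\qquad\text{a.s.}\tag{1.2}$$

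The squared radius of this ball is $\mu_n+O(\tau_n)$. Here $\mu_n\asymp n^{-1+1/(2m)}$ and $\tau_n\asymp n^{-1+1/(4m)}$ are the posterior mean and standard deviation of the squared error in the continuous time version of (1.1).

We show that (1.2) follows from the size of the region alone, and we find the size at which it stops. Put $r=1-1/(4m)$ and

$$s_n=c_r\,\tau_n\,(2\log\log n)^{(1-r)/2},\qquad c_r^2=\frac{\cos\pi r}{(1-2r)\,r^r(1-r)^{1-r}}.\tag{1.3}$$

The exponent is $1/(8m)$, and Table 1 gives some values of the constant.

TABLE 1

| $m$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| $c_r$ | 1.340 | 1.243 | 1.190 | 1.086 |

Now let $C_n$ be *any* regions computed from the data, of diameter at most $2R_n$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. If $\liminf_nP[\beta\in C_n\mid\beta]\ge1-\alpha$ a.s., then for every $d>0$

$$\liminf_{n\to\infty}P[R_n^2\le\mu_n+d^rs_n]\le\Phi(d-z_\alpha).\tag{1.4}$$

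For each $d$, equality is attained by an explicit ball, which is randomized in the model (1.1). Moreover, (1.2) holds whenever $P[R_n^2\le\mu_n+Ms_n]\to1$ for some constant $M$. (See Theorems 3.1 and 4.1 and Corollary 3.4.)

Cox listed four ways in which his setting differs from that of Wahba (1983):

1. The prior is diffuse on a finite dimensional space.
2. The error variance is estimated.
3. The scale of the prior is estimated, by generalized cross validation (GCV).
4. The true function is smoother than a draw from the prior.

He conjectured that 1, 2 and 4 make no difference, and suggested that 3 might remove the phenomenon. Theorem 4.2 shows that, for normal errors and $L_2$ balls, (1.2) survives 1, 2 and 3 together. Point 4 was treated by Knapik, van der Vaart and van Zanten (2011), who showed in a white noise model that coverage then tends to one.

Freedman (1999) and Leahu (2011) analyzed the fixed posterior ball in sequence models, and Castillo and Nickl (2013) obtained exact coverage in weaker norms. For estimated hyperparameters, the closest results known to us are those of Szabó, van der Vaart and van Zanten (2015) and Sniekers and van der Vaart (2015). They obtain coverage on a set of prior probability one after multiplying the radius by a sufficiently large constant. This leaves open whether any enlargement is needed for almost every $\beta$, and how much.

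Lower bounds for arbitrary confidence balls were given by Li (1989), Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006). Those bounds assume uniform coverage over a class and concern the leading order of the radius. The bound (1.4) assumes only pointwise coverage off a null set, and concerns the second order term.

Several ideas below are borrowed. Basing the radius on an estimate of the loss follows Li (1989) and Beran and Dümbgen (1998). The extremal problem behind $c_r$ is a modulus of continuity in the sense of Donoho (1994), and we use it as Armstrong and Kolesár (2018) do for one-sided intervals. The truncated second moment argument in Lemma 3.2 is standard in signal detection [Ingster and Suslina (2003)].

Section 2 sets up a sequence model with more general eigenvalues and norms. Section 3 proves the main theorem in that model. Section 4 carries it over to (1.1) and treats cross validation, and Section 5 discusses its scope.

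## 2. The Gaussian sequence model

Let $\xi_\nu,\varepsilon_\nu$, $\nu\ge1$, be independent $N(0,1)$ variables. We observe

$$Y_\nu=\beta_\nu+\lambda^{1/2}\varepsilon_\nu,\qquad\beta_\nu=\gamma_\nu^{-1/2}\xi_\nu,\qquad\lambda=\sigma^2/n.\tag{2.1}$$

The law of $\beta$ is again called $\Pi$. Distances are measured in the Hilbert norm $\|\beta\|_\rho^2=\sum\gamma_\nu^\rho\beta_\nu^2$. Throughout we assume

$$0<\gamma_1\le\gamma_2\le\cdots,\qquad\gamma_\nu\sim c_0\nu^p,\qquad p>1,\qquad-\frac1{2p}<\rho<1-\frac1p.\tag{2.2}$$

Put $r=1-\rho-1/(2p)$, so that $0<r<1$. The letters $c,C$ denote positive constants which may change from line to line. The subscript $n$ is often omitted.

The prior of Section 1 has the expansion $\beta=\sum\gamma_\nu^{-1/2}\xi_\nu\phi_\nu$ in an orthonormal basis of $L_2[0,1]$, with $\gamma_\nu\sim a_m^2(\pi\nu)^{2m}$ [Cox (1993), Section 3]. Observing this $\beta$ continuously in white noise therefore gives (2.1) with $p=2m$, and $\|\cdot\|_0$ is the $L_2$ norm.

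Let $x_\nu=\lambda\gamma_\nu$ and $N=(c_0\lambda)^{-1/p}$. The posterior mean $\hat\beta$ has coordinates $Y_\nu/(1+x_\nu)$. The posterior law of $\|\beta-\hat\beta\|_\rho^2$ is that of a sum of independent $\chi_1^2$ variables with weights

$$v_\nu=\gamma_\nu^{\rho-1}\frac{x_\nu}{1+x_\nu}=\lambda^{1-\rho}\frac{x_\nu^\rho}{1+x_\nu}.$$

Put $\mu_n=\sum v_\nu$ and $\tau_n^2=2\sum v_\nu^2$. Define $s_n$ by (1.3), with the limiting value $c_r^2=\pi$ at $r=1/2$. For a function $f(y)$ on $(0,\infty)$, write $\langle f\rangle=\int_0^\infty f(t^p)\,dt$.

**Lemma 2.1.** *Let $f$ be continuous, with $|f(y)|\le C\min(y^a,y^{-a'})$ for some $a>-1/p$ and $a'>1/p$. Let $G\to\infty$ and $K=(G/c_0)^{1/p}$. Then*

$$K^{-1}\sum f(\gamma_\nu/G)\to\langle f\rangle,\qquad\sum|f(\gamma_\nu/G)|\,\xi_\nu^2=O(K)\quad\text{a.s.}$$

**Proof.** We may take $a\le0$, so that the majorant is nonincreasing. The first expression equals $\int_0^\infty f(\gamma_{\lceil Kt\rceil}/G)\,dt$. The argument of $f$ tends to $t^p$ and is at least $ct^p$, so dominated convergence applies. For the second claim, replace $|f|$ by its majorant and sum by parts, using $\sum_{j\le\nu}\xi_j^2=O(\nu)$ a.s. □

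In particular, $\mu_n\asymp\lambda^{1-\rho}N$ and $\tau_n^2\sim2\lambda^{2-2\rho}Np^{-1}B(2r,2-2r)$, where $B$ is the beta function.

The coordinates that matter below lie somewhat beyond $N$. Put

$$\Lambda=(2\log\log n)^{1/2},\qquad K=N\Lambda^{1/p},\qquad y_\nu=x_\nu/\Lambda,\qquad w_n=\lambda^{1-\rho}\Lambda^\rho(2K)^{1/2}.$$

Sums of the form $\sum f(y_\nu)$ are covered by Lemma 2.1 with $G=\Lambda/\lambda$. Let

$$J=\frac{\pi}{2p\sin\pi r},\qquad\omega^2=\frac{J}{r^r(1-r)^{1-r}}.$$

Since $B(2r,2-2r)=(1-2r)\pi/\sin2\pi r$, we have

$$s_n\sim\omega w_n,\qquad\tau_n=o(w_n).\tag{2.3}$$

**Lemma 2.2.** *Let $\mathsf G$ be a Gaussian measure on a separable Hilbert space. A measurable set of diameter at most $2R$ has no more mass than the closed ball of radius $R$ about the mean.*

**Proof.** Take the mean to be zero and call the set $A$. Then $\frac12A+\frac12(-A)$ lies in the ball. Gaussian measures are log-concave [Borell (1974)], so this sum has inner measure at least $\mathsf G(A)^{1/2}\mathsf G(-A)^{1/2}=\mathsf G(A)$. □

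**Lemma 2.3.** *For $d>0$ put*

$$\kappa=\frac1d\Big(\frac r{1-r}\Big)^{1/2},\quad g(y)=\frac{y^{\rho+1}}{y^2+\kappa^2},\quad\omega_1=\langle g^2\rangle^{1/2},\quad\omega_2=\kappa^2\langle g^2y^{-2}\rangle^{1/2}.$$

*Then $\langle g^2y^{-2}\rangle=d^2\omega_1^2$ and $\langle gy^{\rho-1}\rangle/\omega_1=\omega_1+d\omega_2=\omega d^r$.*

**Proof.** Substituting $t^{2p}=\kappa^2z$ gives beta integrals, with values

$$\langle g^2\rangle=\kappa^{-2r}(1-r)J,\qquad\langle g^2y^{-2}\rangle=\kappa^{-2r-2}rJ.$$

Their ratio gives the first claim. Since $gy^{\rho-1}=g^2+\kappa^2g^2y^{-2}$,

$$\langle gy^{\rho-1}\rangle/\omega_1=\omega_1+d\omega_2=\kappa^{-r}\{J/(1-r)\}^{1/2}=\omega d^r.\qquad\square$$

## 3. Continuous time regions

In this section the model is (2.1)–(2.2). A *region* is a set $C_n$ determined by the data, together with a statistic $R_n$ such that the $\|\cdot\|_\rho$ diameter of $C_n$ is at most $2R_n$. The event $\{\beta\in C_n\}$ is assumed measurable. Independent randomization is allowed.

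Call a set $\mathcal S$ of sample sizes *thick* if the integers $j$ for which $\mathcal S$ meets $[2^j,2^{j+1})$ have positive upper density.

**Theorem 3.1.** *Let $0<\alpha<1$ and $d>0$.*

(a) *Let $C_n$ be any regions. Suppose that $\liminf_nP[\beta\in C_n\mid\beta]\ge1-\alpha$ for all $\beta$ in a set $A$ with $\Pi(A)>0$. Then*

$$\liminf_{n\to\infty}P[R_n^2\le\mu_n+d^rs_n\mid\beta\in A]\le\Phi(d-z_\alpha).$$

*This remains true if both lower limits are taken along a thick set.*

(b) *With $\kappa,\omega_1,\omega_2$ as in Lemma 2.3, put*

$$u_\nu=\gamma_\nu^{\rho-1}\Big[\frac{x_\nu^2}{(1+x_\nu)^2}-\frac{y_\nu^2}{y_\nu^2+\kappa^2}\Big],\qquad T_n=\sum u_\nu(\gamma_\nu Y_\nu^2-1-x_\nu).$$

*Let $C_n$ be the closed ball about $\hat\beta$ with squared radius*

$$R_n^2=\max\{0,\ \mu_n+T_n+(\omega_1+z_\alpha\omega_2)w_n\}.$$

*Then $\liminf_nP[\beta\in C_n\mid\beta]=1-\alpha$ a.s., and for every $A$ with $\Pi(A)>0$,*

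$$P[R_n^2\le\mu_n+d^rs_n\mid\beta\in A]\to\Phi(d-z_\alpha).$$

**Remarks.** A set which is not thick has logarithmic density zero. So the probability in (a) exceeds its bound by a given amount only on such a set of sample sizes.

For $\alpha<1/2$ we may take $d=z_\alpha$. Then almost sure coverage $1-\alpha$ is compatible with a median of $R_n^2-\mu_n$ asymptotic to $z_\alpha^rs_n$, and with no smaller multiple of $s_n$.

**Proof of Theorem 3.1(a).** Let $n$ range over a thick set $\mathcal S$, and write $F_n=\{R_n^2\le\mu_n+d^rs_n\}$. Suppose that

$$\liminf P[F_n\mid\beta\in A]>q>\Phi(d-z_\alpha).$$

We can then choose $d'>d$ with $\alpha':=\Phi(\Phi^{-1}(q)-d')>\alpha$.

Take the function $g/\omega_1$ of Lemma 2.3 for $d'$. Multiply it by a continuous cutoff with values in $[0,1]$ and compact support in $(0,\infty)$. If the cutoff equals one on a large enough interval, the product $f$ satisfies

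$$\langle f^2\rangle<1,\qquad0<\delta:=\langle f^2y^{-2}\rangle^{1/2}\le d',\qquad\langle fy^{\rho-1}\rangle>\omega d^r.\tag{3.1}$$

Let $\Pi_n$ be the prior under which the $\xi_\nu$ are independent $N(0,1+h_\nu)$, where

$$h_\nu=\Lambda(2/K)^{1/2}f(y_\nu).\tag{3.2}$$

Let $P_n$ be the corresponding joint law of $\beta$ and the data. The set $I_n=\{\nu:h_\nu>0\}$ is finite, and on it $\nu\asymp K$ and $x_\nu\asymp\Lambda\to\infty$. Also $\max h_\nu\to0$.

We first show that small regions miss $\beta$ under $P_n$. The posterior under $\Pi_n$ is Gaussian, with $v_\nu$ replaced by

$$v_\nu^*=v_\nu\Big(1+\frac{h_\nu x_\nu}{1+h_\nu+x_\nu}\Big).$$

By Lemma 2.1,

$$\sum v_\nu^*-\mu_n\sim\lambda^{1-\rho}\Lambda^{\rho-1}\sum y_\nu^{\rho-1}h_\nu\sim w_n\langle fy^{\rho-1}\rangle,\qquad2\sum v_\nu^{*2}\sim\tau_n^2.$$

Consider the ball of squared radius $\mu_n+d^rs_n$ about the mean of this posterior. Its posterior mass does not depend on the data, and tends to zero by (2.3), (3.1) and Chebyshev's inequality. Lemma 2.2 gives

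$$P_n[\{\beta\in C_n\}\cap F_n]\to0.\tag{3.3}$$

Next we localize. Fix $0<\eta<1-\alpha$. The sets

$$A_j=\{\beta\in A:\ P[\beta\in C_n\mid\beta]\ge1-\alpha-\eta\text{ for all }n\in\mathcal S,\ n\ge j\}$$

increase to $A$. Approximate $A$ in $\Pi$-measure by a set $A'$ that depends on finitely many coordinates $\xi_1,\dots,\xi_l$. We can choose $A'$ and $j$ so that $\Pi(A')>0$ and

$$\Pi(A'\setminus A_j)\le\eta\,\Pi(A'),\qquad P[F_n\mid\beta\in A']\ge q\quad\text{for all large }n.\tag{3.4}$$

For large $n$ we have $\min I_n>l$, and hence $\Pi_n(A')=\Pi(A')$.

We now show that the region is still often small under $P_n$. Passing from $P$ to $P_n$ multiplies the variance of $Y_\nu$ by $1+k_\nu$, where $k_\nu=h_\nu/(1+x_\nu)$. Here $\max k_\nu\to0$ and $\frac12\sum k_\nu^2\to\delta^2$. The likelihood ratio $U_n$ of $(\xi_1,\dots,\xi_l,Y)$ is given by

$$\log U_n=\frac12\sum_{\nu\in I_n}\Big[\frac{k_\nu}{1+k_\nu}\,\frac{\gamma_\nu Y_\nu^2}{1+x_\nu}-\log(1+k_\nu)\Big].$$

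It is independent of $\{\beta\in A'\}$ under both laws. By Lyapunov's theorem, $\log U_n$ tends in law to $N(-\delta^2/2,\delta^2)$ under $P$ and to $N(\delta^2/2,\delta^2)$ under $P_n$.

Let $\log t=-\delta^2/2+\delta\Phi^{-1}(q)$, so that $P[U_n\le t]\to q$. The Neyman–Pearson inequality gives

$$P_n[F_n\mid\beta\in A']\ge P_n[U_n\le t]+t\big(P[F_n\mid\beta\in A']-P[U_n\le t]\big).$$

The lower limit of the right side is at least $\Phi(\Phi^{-1}(q)-\delta)\ge\alpha'$.

The sampling distribution given $\beta$ is the same under $P$ and $P_n$. The last bound and (3.3) therefore yield

$$(1-\alpha-\eta)\Big(1-\frac{\Pi_n(A'\setminus A_j)}{\Pi(A')}\Big)\le P_n[\beta\in C_n\mid\beta\in A']\le1-\alpha'+o(1).$$

Average this over the sets of sample sizes supplied by Lemma 3.2 below. In the limit $\Pi_n$ is replaced by $\Pi$, and (3.4) gives $(1-\alpha-\eta)(1-\eta)\le1-\alpha'$. Letting $\eta\to0$ contradicts $\alpha'>\alpha$. □

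**Proof of Theorem 3.1(b).** Take $n$ so large that $\kappa\Lambda\ge1$, and put $q_\nu=\lambda^{1-\rho}\Lambda^\rho\kappa^2g(y_\nu)/y_\nu$. Both fractions in the definition of $u_\nu$ lie between $0$ and $\min(1,x_\nu^2)$. Their difference is also equal to $\kappa^2/(y_\nu^2+\kappa^2)-(1+2x_\nu)/(1+x_\nu)^2$. Hence

$$|u_\nu|\le2v_\nu,\qquad|u_\nu x_\nu-q_\nu|\le2v_\nu.\tag{3.5}$$

In particular the series for $T_n$ converges absolutely a.s. Expanding the squares gives

$$\|\hat\beta-\beta\|_\rho^2-\mu_n=\sum\frac{v_\nu}{1+x_\nu}\big[x_\nu(\xi_\nu^2-1)-2x_\nu^{1/2}\xi_\nu\varepsilon_\nu+(\varepsilon_\nu^2-1)\big],\tag{3.6}$$

$$T_n=\sum u_\nu\big[(\xi_\nu^2-1)+2x_\nu^{1/2}\xi_\nu\varepsilon_\nu+x_\nu(\varepsilon_\nu^2-1)\big].\tag{3.7}$$

Fix $\beta$ outside a null set. The terms of (3.6) that involve $\varepsilon$ have conditional mean zero. Their conditional variance is at most $C\sum v_\nu^2(1+\xi_\nu^2)$, which is $O(\tau_n^2)$ by Lemma 2.1.

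For the cross term of (3.7), use the first bound in (3.5) when $x_\nu\le1$ and the second when $x_\nu>1$. This gives $u_\nu^2x_\nu\le8v_\nu^2+2x_\nu^{r-1}q_\nu^2$. Since $2\rho+r-1>-1/p$, Lemma 2.1 applies and yields

$$\sum u_\nu^2x_\nu\xi_\nu^2=O(\tau_n^2+\Lambda^{r-1}w_n^2)=o(w_n^2).$$

In the last term of (3.7) we may replace $u_\nu x_\nu$ by $q_\nu$, with error $O_P(\tau_n)$. We have $2\sum q_\nu^2\sim\omega_2^2w_n^2$ and

$$\max q_\nu/w_n\le CK^{-1/2}(1+K^{-p\rho})\to0.$$

Thus $Z_n=\sum q_\nu(\varepsilon_\nu^2-1)/(\omega_2w_n)$ tends in law to $N(0,1)$. It does not depend on $\beta$.

We have shown that, conditionally on almost every $\beta$,

$$T_n=\sum u_\nu(\xi_\nu^2-1)+\omega_2w_nZ_n+o_P(w_n),\tag{3.8}$$

$$\frac{\|\hat\beta-\beta\|_\rho^2-\mu_n-T_n}{w_n}=\frac{\sum g(y_\nu)(\xi_\nu^2-1)}{\Lambda(2K)^{1/2}}-\omega_2Z_n+o_P(1).\tag{3.9}$$

Since $\log\log K\sim\log\log n$, Lemma 3.3 below shows that the first term on the right of (3.9) has upper limit at most $\omega_1$ a.s. The lower limit of the coverage is therefore at least $\Phi(z_\alpha)=1-\alpha$ a.s.

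By (3.5), the first sum in (3.8) is $O_P(\tau_n)$ under the prior. So, given $\beta\in A$, the ratio $(R_n^2-\mu_n)/w_n$ tends in law to $N(\omega_1+z_\alpha\omega_2,\omega_2^2)$. By (2.3) and Lemma 2.3, $d^rs_n/w_n\to\omega_1+d\omega_2$. This gives the limit $\Phi(d-z_\alpha)$.

Finally, suppose the lower limit of the coverage exceeded $1-\alpha$ on a set of positive prior probability. Part (a), with a smaller $\alpha$, would then contradict the limit just found. □

**Lemma 3.2.** *Let $\Pi_n$ be defined by (3.1)–(3.2), and let $\mathcal S$ be thick. There are finite sets $\mathcal S_i\subset\mathcal S$, with $\min\mathcal S_i\to\infty$, such that $|\mathcal S_i|^{-1}\sum_{n\in\mathcal S_i}\Pi_n\to\Pi$ in total variation.*

**Proof.** Let $X_n=d\Pi_n/d\Pi$. Under $\Pi_n$, the variable $\log X_n$ has mean

$$\tfrac12\sum[h_\nu-\log(1+h_\nu)]\sim\tfrac14\sum h_\nu^2\sim\langle f^2\rangle\log\log n$$

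and variance $\frac12\sum h_\nu^2=O(\log\log n)$. Fix $a$ with $\langle f^2\rangle<a<1$, and put $X_n'=X_n1\{X_n\le(\log n)^a\}$. Then

$$E_\Pi X_n'=\Pi_n[X_n\le(\log n)^a]\to1,\qquad\operatorname{Var}_\Pi X_n'\le(\log n)^a.$$

For infinitely many $i$, there are at least $ci$ integers $j\in[i^{1/2},i]$ such that $\mathcal S$ meets $[2^j,2^{j+1})$. Keep every $k$th of these integers, and form $\mathcal S_i$ by choosing one point of $\mathcal S$ from each corresponding interval.

Successive values of $\Lambda/\lambda$ on $\mathcal S_i$ have ratio at least $2^{k-1}$. Since $f$ has compact support in $(0,\infty)$, a large fixed $k$ makes the sets $I_n$, $n\in\mathcal S_i$, disjoint. The $X_n'$ are then independent under $\Pi$, and

$$E_\Pi\Big||\mathcal S_i|^{-1}\sum_{n\in\mathcal S_i}X_n-1\Big|\le2\max_{n\in\mathcal S_i}(1-E_\Pi X_n')+Ci^{(a-1)/2}\to0.\qquad\square$$

**Lemma 3.3.** *Let $g$ be as in Lemma 2.3, and let $K=(G/c_0)^{1/p}$. Then*

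$$\limsup_{G\to\infty}\ (4K\log\log K)^{-1/2}\sum g(\gamma_\nu/G)(\xi_\nu^2-1)\le\omega_1\quad\text{a.s.}$$

**Proof.** Put $S_K(t)=(4K\log\log K)^{-1/2}\sum_{\nu\le Kt}(\xi_\nu^2-1)$. Apply the theorem of Strassen (1964) on each interval $[0,k]$ and diagonalize. Almost surely, every sequence $K\to\infty$ then has a subsequence along which $S_K$ converges locally uniformly to an absolutely continuous $\psi$, with $\psi(0)=0$ and $\int_0^\infty\psi'^2\le1$. The ordinary law of the iterated logarithm also gives $|S_K(t)|\le Ct^{1/2}(1+\log^+t)$ for all $t$ and all large $K$, with a random $C$.

Let $t_G(y)=K^{-1}\#\{\nu:\gamma_\nu\le Gy\}$. Then $t_G(y)\to y^{1/p}$ and $t_G(y)\le Cy^{1/p}$. We have $|g'(y)|\le C\min(y^\rho,y^{\rho-2})$ and $\sum\gamma_\nu^{\rho-1}<\infty$. By Fubini's theorem, the normalized sum in the lemma equals

$$-\int_0^\infty g'(y)\,S_K(t_G(y))\,dy.$$

The bounds above justify dominated convergence. Along a subsequence as described, the limit is

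$$-\int_0^\infty g'(y)\psi(y^{1/p})\,dy=\int_0^\infty g(t^p)\psi'(t)\,dt\le\langle g^2\rangle^{1/2}.$$

The boundary terms vanish because $|\psi(t)|\le t^{1/2}$. □

**Corollary 3.4.** *Let $C_n$ be any regions such that $P[R_n^2\le\mu_n+Ms_n]\to1$ for some constant $M>0$. Then (1.2) holds. It is enough that, for each $\eta>0$, this probability is at least $1-\eta$ on a thick set.*

**Proof.** Otherwise the hypothesis of Theorem 3.1(a) holds for some $\alpha<1$ and some $A$. It gives $1-\eta/\Pi(A)\le\Phi(M^{1/r}-z_\alpha)$ for every $\eta>0$, which is impossible. □

The corollary applies whenever $R_n^2\le\mu_n+O_P(\tau_n)$. By Chebyshev's inequality this includes Cox's ball. It also covers a fully Bayesian treatment of the scale.

**Corollary 3.5.** *Let $\rho=0$. Give $b$ any distribution with compact support in $(0,\infty)$, and let $b^{-1/2}\beta\sim\Pi$ given $b$. Let $C_n$ be the smallest ball about the posterior mean with posterior probability at least $1-\alpha$. Then (1.2) holds for almost every $\beta$ from this hierarchical prior.*

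**Proof.** Given $b$, the model is (2.1) with $\gamma_\nu/b$ in place of $\gamma_\nu$. Write $\hat\beta(b)$, $\mu_n(b)$ and $s_n(b)$ for the corresponding quantities. Thus $\hat\beta_\nu(b)=bY_\nu/(b+x_\nu)$ and $\mu_n'(b)=O(\lambda N)$.

The average of $\gamma_\nu Y_\nu^2-x_\nu$ over $\nu\le N$ estimates $b$ with mean squared error $O(1/N)$. Hence so does $\bar b=E[b\mid Y]$. The posterior mean $\bar\beta=E[\hat\beta(b)\mid Y]$ satisfies

$$\|\bar\beta-\hat\beta(b)\|_0^2\le C\big(|b-\bar b|+E[|b-\bar b|\mid Y]\big)^2\sum\frac{x_\nu^2Y_\nu^2}{(1+x_\nu)^4}=O_P(\lambda),$$

because the sum has mean $O(\lambda N)$.

Given $(b,Y)$, the vector $\beta-\hat\beta(b)$ is centered Gaussian with covariance at most $\lambda I$. Since $\tau_n\asymp\lambda N^{1/2}$,

$$\|\beta-\bar\beta\|_0^2=\mu_n(b)+O_P(\tau_n)=\mu_n(\bar b)+O_P(\tau_n).$$

Markov's inequality, applied to the posterior tail probability, gives $R_n^2\le\mu_n(\bar b)+O_P(\tau_n)$.

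Therefore $\pi_n(b)=P[R_n^2>\mu_n(b)+s_n(b)\mid b]$ tends to zero in mean. By Fatou's lemma, $\liminf_i i^{-1}\sum_{j\le i}\pi_{2^j}(b)=0$ for almost every $b$. For such $b$, each set $\{n:\pi_n(b)\le\eta\}$ is thick, and Corollary 3.4 applies. □

## 4. Discrete time regions

We return to (1.1), with normal errors and the prior of Section 1. The quantities $\mu_n,\tau_n,s_n,N$ are those of Section 2 with $p=2m$.

**Theorem 4.1.** *Let $-1/(4m)<\rho<1-1/(2m)$. Theorem 3.1(a) and Corollary 3.4 hold for regions based on (1.1). There are also randomized balls based on (1.1) for which the conclusions of Theorem 3.1(b) hold.*

**Proof.** We use the construction of Brown and Low (1996). Let $\beta^{(n)}$ equal $\beta(i/n)$ on $((i-1)/n,i/n]$. Interpolate the partial sums $n^{-1}\sum_{i\le k}Y_{ni}$ linearly, and add independent Brownian bridges, multiplied by $\lambda^{1/2}$, on the $n$ subintervals. The result is a continuous time observation with signal $\beta^{(n)}$. The $Y_{ni}$ can be recovered from its increments.

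Given $\beta$, its total variation distance from the observation with signal $\beta$ is at most

$$\lambda^{-1/2}\|\beta^{(n)}-\beta\|_0\le\lambda^{-1/2}n^{-1}\|D\beta\|_0\to0\quad\text{a.s.}$$

So regions in either model yield regions in the other, and for almost every $\beta$ all the sampling probabilities involved change by $o(1)$. Bounded convergence handles the probabilities given $\beta\in A$. □

For the rest of the section $\rho=0$. The reproducing kernel Hilbert space of $\Pi$ is the Sobolev space $W_2^m$, with the equivalent norm

$$\|f\|_\Theta^2=(\mathbf Bf)'\Sigma^{-1}\mathbf Bf+\|Lf\|_0^2$$

[Cox (1993), Section 3].

Suppose the posterior is computed with error variance $\hat\sigma^2$ and with the prior covariance multiplied by $\hat b$. Put $\hat\ell=\hat\sigma^2/(n\hat b)$. We allow the *proper* version, with penalty $\mathcal J(f)=\|f\|_\Theta^2$, and the *diffuse* version, with a flat prior on the kernel of $L$ and $\mathcal J(f)=\|Lf\|_0^2$. In either case the posterior is Gaussian, and its mean minimizes

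$$n^{-1}\sum(Y_{ni}-f(i/n))^2+\hat\ell\mathcal J(f).$$

Let $\hat C_n$ be the $L_2$ ball about this mean with posterior probability $1-\alpha$.

Write $H(\ell)Y$ for the vector of fitted values with smoothing parameter $\ell$. The GCV choice [Craven and Wahba (1979), Wahba (1983)] is

$$\hat\ell\in\operatorname*{arg\,min}_{0\le\ell\le\infty}\frac{|(I-H(\ell))Y|^2}{[\operatorname{tr}(I-H(\ell))]^2},\qquad\hat\sigma^2=\frac{|(I-H(\hat\ell))Y|^2}{\operatorname{tr}(I-H(\hat\ell))}.\tag{4.1}$$

The criterion is extended to the endpoints by continuity. If an endpoint is selected, $\hat C_n$ may be defined arbitrarily.

**Theorem 4.2.** *In both the proper and the diffuse version, the following hold.*

(a) *If $\hat\ell/\lambda$ and $\hat\sigma^2/\sigma^2$ are $1+O_P(N^{-1/2})$ under $P$, then*

$$\liminf_{n\to\infty}P[\beta\in\hat C_n\mid\beta]=0\quad\text{a.s.}$$

(b) *The estimates (4.1) satisfy the hypothesis of* (a).

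**Remarks.** The true scale is taken to be one. Any other value can be absorbed into $L$ and $\Sigma$ without changing the GCV ball.

Stein (1990) and Kou (2003) studied the behavior of GCV and $C_p$ under the Bayesian model for linear and cubic splines. We prove (b) because we need a general $L$ and the global minimizer.

**Proof of Theorem 4.2(a).** Put $|f|_n^2=n^{-1}\sum f(i/n)^2$. The eigenvalues $\hat v_1\ge\hat v_2\ge\cdots$ of the posterior covariance on $L_2$ are the min–max values over $W_2^m$ of

$$\frac{\hat\sigma^2}{n}\,\frac{\|f\|_0^2}{|f|_n^2+\hat\ell\mathcal J(f)}.$$

Likewise the $v_\nu$ are the min–max values of $\lambda\|f\|_0^2/(\|f\|_0^2+\lambda\|f\|_\Theta^2)$.

We have $\|f\|_0\le|f|_n+n^{-1}\|Df\|_0$. Sobolev interpolation gives $\|Df\|_0^2\le C(\|f\|_0^2+\mathcal J(f))$. Squaring the first inequality and using $2ab\le n^{-1/2}a^2+n^{1/2}b^2$, we obtain for large $n$

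$$\|f\|_0^2+\lambda\mathcal J(f)\le(1+Cn^{-1/2})\big(|f|_n^2+\lambda\mathcal J(f)\big).$$

Also $\mathcal J(f)=\|f\|_\Theta^2$ on the subspace $\{\mathbf Bf=0\}$, which has codimension $m$. It follows that, uniformly in $\nu$,

$$\hat v_1=O_P(\lambda),\qquad\hat v_{\nu+m}\le(1+O_P(N^{-1/2}))\,v_\nu.$$

Since $N^{-1/2}\mu_n\asymp\tau_n$, we get $\sum\hat v_\nu\le\mu_n+O_P(\tau_n)$ and $\sum\hat v_\nu^2=O_P(\tau_n^2)$. By Chebyshev's inequality, the squared radius of $\hat C_n$ is at most $\mu_n+O_P(\tau_n)$. Now apply Corollary 3.4 through Theorem 4.1. □

**Proof of Theorem 4.2(b).** Let $\Gamma$ be the prior covariance matrix of $(\beta(i/n))_{i\le n}$. In the proper version let $Q=I$ and $n'=n$. In the diffuse version let the columns of $Q$ be an orthonormal basis for the vectors orthogonal to the sampled kernel of $L$. For large $n$ there are $n'=n-m$ such columns. The standard formula for the fitted values [Wahba (1990), Section 1.3] is

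$$I-H(\ell)=Q\big(I+(n\ell)^{-1}Q'\Gamma Q\big)^{-1}Q'.$$

Let $n/\gamma_{n\nu}$, $1\le\nu\le n'$, be the eigenvalues of $Q'\Gamma Q$ in decreasing order. In this proof only, put $x_\nu=\lambda\gamma_{n\nu}$. By Lemma 4.3 below, $x_\nu\asymp(\nu/N)^p$.

Under $P$, the squared coordinates of $Q'Y$ in the eigenbasis are $\sigma^2(1+1/x_\nu)W_\nu$, with independent $\chi_1^2$ variables $W_\nu$. Write $\ell=u\lambda$ and $\chi=\sum W_\nu$, and put

$$e_\nu(u)=\frac{ux_\nu}{1+ux_\nu},\qquad t(u)=\sum(1-e_\nu(u)),\qquad F(u)=\sum e_\nu(u)^2(1+1/x_\nu)W_\nu.$$

Then $\hat u=\hat\ell/\lambda$ minimizes $V(u)=F(u)/\bar e(u)^2$, where $\bar e=1-t/n'$ is the average of the $e_\nu$. Since $F(1)=\sum e_\nu(1)W_\nu\le\chi$ and $t(1)=O(N)$,

$$V(1)\le\chi+O_P(N).\tag{4.2}$$

Fix a large $M$. In (4.3) and (4.5) below, the constants and the $O_P$ terms do not depend on $M$.

First let $u\ge M$. Then $e_\nu^2\ge1-2/(1+x_\nu)$, and $e_\nu\ge1/2$ when $x_\nu\ge1/M$. With probability tending to one,

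$$V(u)\ge\chi-2\sum\frac{W_\nu}{1+x_\nu}+\frac14\sum_{x_\nu\ge1/M}\frac{W_\nu}{x_\nu}\ge\chi-O_P(N)+cM^{1-1/p}N.\tag{4.3}$$

For small $u$ we need the bound

$$\Big|\sum f_\nu(W_\nu-1)\Big|\le O_P(\log n)\Big(\sum f_\nu^2\Big)^{1/2},\tag{4.4}$$

uniformly over monotone sequences $f$. Kolmogorov's inequality on dyadic blocks gives

$$\max_{k\le n'}k^{-1/2}\Big|\sum_{\nu\le k}(W_\nu-1)\Big|=O_P((\log n)^{1/2}).$$

If $f$ is nonnegative and nonincreasing, summation by parts bounds the left side of (4.4) by this maximum times $\sum f_k k^{-1/2}$. The Cauchy–Schwarz inequality then gives (4.4). The general case follows by taking positive and negative parts and reversing the order where necessary.

Now let $u\le1/M$. Put $\tilde e_\nu=e_\nu/\bar e$ and $\nu_*=\lceil n'/2\rceil$. Since $\bar e\ge e_{\nu_*}/2$,

$$\tilde e_\nu\le2x_{n'}/x_{\nu_*}\le C,\qquad\tilde e_\nu\le2(x_\nu/x_{\nu_*}+ux_\nu).$$

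For large $n$, the second bound gives $\tilde e_\nu\le1/2$ whenever $\nu\le cM^{1/p}N$. As the $\tilde e_\nu$ average to one,

$$V(u)\ge\sum\tilde e_\nu^2W_\nu=\chi+\sum(\tilde e_\nu-1)^2+\sum(\tilde e_\nu^2-1)(W_\nu-1).$$

The sequence $\tilde e_\nu^2-1$ is monotone, and its absolute value is at most $C|\tilde e_\nu-1|$. By (4.4),

$$V(u)\ge\chi+cM^{1/p}N-O_P(\log^2n).\tag{4.5}$$

Comparing (4.3) and (4.5) with (4.2) shows that $\hat u+1/\hat u=O_P(1)$.

It remains to work uniformly on a fixed interval $[1/M,M]$. Put

$$\Delta_\nu=e_\nu(u)-e_\nu(1)=\frac{(u-1)x_\nu}{(1+x_\nu)(1+ux_\nu)}.$$

Then

$$F(u)-F(1)=\sum\Delta_\nu^2(1+1/x_\nu)W_\nu+2\sum\Delta_\nu W_\nu=O_P(N).$$

Since $N=O(n^{1/4})$, we have $F(u)=n'+O_P(n^{1/2})$. As $t(u)=O(N)$, it follows that $V(u)=F(u)+2t(u)+O_P(1)$. Using $\sum\Delta_\nu=t(1)-t(u)$, we obtain

$$V(u)-V(1)=\sum\Delta_\nu^2(1+1/x_\nu)W_\nu+2(u-1)Z(u)+O_P(1),\tag{4.6}$$

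where

$$Z(u)=\sum\frac{x_\nu(W_\nu-1)}{(1+x_\nu)(1+ux_\nu)}.$$

The first term on the right of (4.6) is at least $c(u-1)^2\sum x_\nu(1+x_\nu)^{-3}W_\nu$. This exceeds $cN(u-1)^2$ with probability tending to one. Both $Z(1)$ and $Z'(u)$ have second moment $O(N)$, so

$$\sup|Z|\le|Z(1)|+\int_{1/M}^M|Z'|=O_P(N^{1/2}).$$

The inequality $V(\hat u)\le V(1)$ now gives $\hat u-1=O_P(N^{-1/2})$. Finally,

$$\hat\sigma^2/\sigma^2=F(\hat u)/(n'-t(\hat u))=1+O_P(n^{-1/2}).\qquad\square$$

For polynomial splines, bounds of the following kind are due to Utreras (1983).

**Lemma 4.3.** *For large $n$, $\gamma_{n\nu}\asymp\nu^{2m}$ uniformly in $1\le\nu\le n'$.*

**Proof.** By Cauchy's interlacing theorem it suffices to treat the proper version. There the $\gamma_{n\nu}$ are the eigenvalues of the quadratic form

$$z\mapsto\min\{\|f\|_\Theta^2:\ f(i/n)=z_i,\ 1\le i\le n\}$$

relative to $n^{-1}|z|^2$. Since $|f|_n\le C\|f\|_\Theta$, we have $\gamma_{n1}\ge c$.

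For $k\le n$, divide $[0,1]$ into $k$ equal intervals. On such an interval $I$, a Taylor polynomial of degree $m-1$ approximates $f$ uniformly within $Ck^{1/2-m}\|D^mf\|_{L_2(I)}$. Each interval contains at most $2n/k$ design points. So $f$ lies within $Ck^{-m}\|f\|_\Theta$, in $|\cdot|_n$, of a fixed space of dimension $mk$. Hence $\gamma_{n,mk+1}\ge ck^{2m}$ when $mk<n$.

For the upper bound, let $\psi$ be smooth, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Put $t_j=j\lfloor n/k\rfloor/n$ for $1\le j\le k$. The functions $\psi(4k(t-t_j))$ have disjoint supports. Each has $|\cdot|_n^2\ge c/k$ and squared Sobolev norm at most $Ck^{2m-1}$. Their span gives $\gamma_{nk}\le Ck^{2m}$. □

## 5. Concluding remarks

The exponent $1/(8m)$ has a simple explanation. Take $\rho=0$. For infinitely many $k$, the energy of $\beta$ at frequencies near $k$ exceeds its expectation by about $\Lambda$ standard deviations. For $k\asymp N$ this changes the loss by about $\Lambda\tau_n$, which is the fluctuation Cox used. Such an excursion is visible in the data, however, and a random radius can respond to it.

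For $k\gg N$ the excursion has signal to noise ratio about $\Lambda(N/k)^{2m}$. It ceases to be visible at $k\asymp N\Lambda^{1/(2m)}=K$. There it changes the loss by about $\lambda K^{1/2}\asymp\tau_n(\log\log n)^{1/(8m)}$. The statistic $T_n$ estimates the visible part of the fluctuation, and the term $\omega_1w_n$ covers the rest.

Size has been measured by the distribution of $R_n$ at each sample size, with $\beta$ drawn from the prior. Theorem 3.1(b) does not assert that $R_n^2-\mu_n$ remains of order $s_n$ along all $n$ for a fixed $\beta$. The ball constructed there also uses the eigenvalues of the prior.

Two assumptions are narrower than Cox's. He allows nonnormal errors for the fixed posterior ball, whereas our bound over all procedures uses the normal likelihood. He also states his results for $\rho>-1/(2m)$. We require $\rho>-1/(4m)$, which is the range in which the beta integral for $\tau_n^2$ converges at zero. His conjecture on pointwise intervals is not addressed here.
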